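# Recovering Low-Rank Probability Matrices under Local Privacy: The Value of Each Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds one draw from a distribution on $[M]\times[M]$ whose probability matrix has rank at most $R$. The users communicate under $\varepsilon$-local differential privacy. How many users are needed to learn the distribution to $\ell_1$ error $\alpha$, and how does this depend on the number $t$ of rounds of interaction? We show that for every $t\ge1$ the answer is
$$\Theta\Big(\Big(\frac{RM}{\alpha\varepsilon}\Big)^2\cdot t\big((M/R)^{1/t}-1\big)\Big)$$
when $\log M\le R\le cM$, $\alpha\le c/\sqrt{\log M}$ and $\varepsilon\le 1$. For $2\le R<\log M$ and $\alpha\le c/\sqrt R$, the same formula holds up to one logarithmic factor.

Thus interaction is useless at rank one, while from rank two onward the cost is $M^{2+1/t}$ and every additional round lowers the exponent. Our protocol runs in polynomial time, takes one bit from each user, and assumes nothing about marginals or singular values. The lower bound allows every user to speak in every round.

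## 1 Introduction

Suppose a server wants to learn how often one word follows another, over a vocabulary of $M$ words. Each user holds a single pair of words and will release only randomized messages about it. The matrix $\mathbb B$ of pair probabilities is believed to have low rank. How much does this structure save? Can the server collect the saving in one pass over the population, or must it adapt its questions to earlier answers? If it must adapt, how many times?

Without privacy, low rank brings the sample size down from quadratic to linear in $M$. This was shown by Huang, Kakade, Kong and Valiant [16]. Their key idea is to sort words into geometric bins by empirical weight, rescale so that rows become comparable, and suppress the rows that remain too heavy. They then recover the column span and project fresh samples onto it. A spectral bound for the rescaled matrix gives an $\ell_1$ bound for the original.

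We bring this idea to a question that [16] does not consider: the role of interaction in locally private learning. Each round requires the server to publish a new question and wait for answers, so rounds are a scarce resource. For unstructured distributions they are known to make no difference. We find that low-rank distributions behave very differently, and we determine the trade-off between rounds and users.

Heavy rows are again the obstacle, for a new reason. A private query must add enough noise to hide its largest possible answer. One heavy row in the query therefore raises the noise for every user.

### 1.1 Problem Formulation

- $\mathbb B$ is a nonnegative $M\times M$ matrix of rank at most $R$ whose entries sum to 1. Each of $n$ users holds an independent pair drawn from $\mathbb B$.
- A *$t$-round protocol* has public randomness. In each round, all users simultaneously send a possibly empty message from a finite set. The law of a message depends on the user's pair, the public randomness and the earlier rounds. Private memory adds nothing, since a user can resample it given her pair and her earlier messages.
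- The protocol is *$\varepsilon$-locally private* if, for every value of the public randomness, changing one user's pair changes the probability of any transcript by a factor of at most $e^\varepsilon$. We take $\varepsilon\in(0,1]$.
- $n_t^*$ is the least $n$ for which some such protocol, for every $\mathbb B$, outputs $\widehat{\mathbb B}$ with $\|\widehat{\mathbb B}-\mathbb B\|_{\ell_1}\le\alpha$ with probability at least $2/3$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\ell_1}$ for the sum of absolute entries. Row $x$ of a matrix $Y$, viewed as a column vector, is $Y_x$. For a positive vector $p$, let $\|a\|_p^2=\sum_xa_x^2/p_x$. A random vector or matrix $N$ is *$\nu$-subgaussian* if $\mathbb Ee^{\langle h,N\rangle}\le e^{\nu^2\langle h,h\rangle/2}$ for all $h$. The letters $c,C$ denote positive absolute constants.

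### 1.2 Main Results

The dependence on rounds is described by
$$\phi_t(y)=t\,(y^{1/t}-1),$$
which decreases from $y-1$ at $t=1$ to $\log y$ as $t\to\infty$.

**Theorem 1.1 (Upper bound).** *For $1\le R\le M/2$, $\alpha\in(0,1]$ and $t\ge1$,*
$$n_t^*\le C\Big(\frac{RM}{\alpha\varepsilon}\Big)^2\phi_t(M/R)\,\Big(1+\frac{\log M}{R}\Big)^{1-1/t}.$$
*The protocol runs in time polynomial in $n$ and $M$, and each user sends a single bit.*

**Theorem 1.2 (Lower bound).** *There is $c>0$ such that for $2\le R\le cM$, $\alpha\le c/\sqrt{\min(R,\log M)}$ and $t\ge1$,*
$$n_t^*\ge c\Big(\frac{RM}{\alpha\varepsilon}\Big)^2\phi_t(M/R).$$

In the range of Theorem 1.2, the two bounds agree up to an absolute constant in all five parameters whenever $R\ge\log M$ or $t=1$. Even unlimited interaction leaves a factor $\log(M/R)$ on top of the squared parameter count.

Two cases are not fully resolved. For $R<\log M$ and $t\ge2$, the bounds differ by a factor of at most $O((\log M)/R)$. When $\alpha$ exceeds the threshold in Theorem 1.2, we can only apply that theorem with a smaller rank.

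#### 1.2.1 Mixtures of Two Product Distributions

At rank one it suffices to learn two marginals. This takes $\Theta(M^2/(\alpha\varepsilon)^2)$ users, with or without interaction [3, 5, 12].

A probability matrix of rank two is a mixture of two product distributions [9]. For this class our theorems give the following.

**Corollary 1.3.** *Let $R=2$, and let $\alpha$ be a sufficiently small constant. For every fixed $t$, $n_t^*=\widetilde\Theta(M^{2+1/t}/\varepsilon^2)$. Learning from $M^2\,\mathrm{polylog}(M)/\varepsilon^2$ users requires $\Omega(\log M/\log\log M)$ rounds. Every protocol, however many rounds it uses, requires $\Omega(M^2\log M/\varepsilon^2)$ users.*

#### 1.2.2 Testing vs. Learning

Without privacy, testing is as hard as learning at rank two [16]. Local privacy separates the two tasks again. With public randomness, one round and $O(M^2/(\alpha\varepsilon)^2)$ users suffice to test whether $\mathbb B$ is uniform, or whether it has rank one [1]. By Theorem 1.2, learning at rank two costs more by a factor $\Omega(M)$ in one round, and by a factor $\Omega(\log M)$ in any number of rounds.

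### 1.3 Related Work

**Low-Rank Distributions.** The linear sample bound of [16] assumes a positive semidefinite structure. Jain and Orlitsky [18] removed that assumption and obtained nearly optimal dependence on rank and accuracy. Both algorithms inspect raw counts. We know of no published treatment of this class under local privacy.

**Locally Private Distribution Learning.** An arbitrary distribution on $D$ points needs $\Theta(D^2/(\alpha\varepsilon)^2)$ users [5, 12], and interaction does not help [3]. Structured classes studied in this model include sparse distributions [4] and univariate densities [6]. For our problem the general bound is $M^4/(\alpha\varepsilon)^2$, which a routine SVD truncation improves to $RM^3/(\alpha\varepsilon)^2$. The lower-bound method of [3] does not depend on the number of rounds, so it cannot exhibit a trade-off.

**The Power of Interaction.** Exponential separations between interactive and noninteractive protocols are known for masked parities [20] and large-margin classification [11]. Pointer chasing separates consecutive numbers of rounds [19]. Interaction also helps for hypothesis selection [13], structured mean estimation [2] and the quadratic functional [8], though for entropy it gains at most logarithmic factors [17].

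**Noisy Power Iteration.** Our protocol is a form of noisy subspace iteration [14], a method also used for low-rank bandits [15]. Query lower bounds that track a slowly growing overlap with a hidden signal appear in work on PCA [24] and on ridge bandits [22]. We borrow from Simchowitz, El Alaoui and Recht [24] the idea of measuring progress by a determinant. Those lower bounds concern queries with Gaussian noise, whereas ours must handle arbitrary private channels and repeated access to the same sample. For this we turn the regret bound of online gradient descent [27] into a tail bound, in the spirit of [23].

## 2 Recovery Algorithm

The simplest approach estimates all $M^2$ cells privately and truncates the SVD. The noise has spectral norm about $\sqrt M/(\varepsilon\sqrt n)$, which leads to $RM^3/(\alpha\varepsilon)^2$ users. By Theorem 1.2, one round can do no better.

With more rounds the server can run a power iteration. Put $d=2M$ and $r=2R$, and let
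$$A=\begin{pmatrix}0&\mathbb B\\ \mathbb B^\top&0\end{pmatrix}.$$
This matrix is symmetric and has rank at most $r$. We call its $d$ indices *words*.

Suppose the server publishes a matrix $G$ with $d$ rows, each of norm at most 1. A user holding $(x,y)$ can form the matrices
$$e_xG_{M+y}^\top+e_{M+y}G_x^\top\qquad\text{and}\qquad G_xG_{M+y}^\top+G_{M+y}G_x^\top.$$
They have Frobenius norm at most 2, and their means are $AG$ and $G^\top AG$. By Lemma A.1, a fresh group of $n'$ users can therefore *measure* either product up to $\nu$-subgaussian noise, where $\nu=C/(\varepsilon\sqrt{n'})$.

The trouble is that an orthonormal basis for $AG$ may have a few very long rows. Scaling the whole basis to meet the row constraint would make the other rows too faint to measure. Following [16], we instead give each word a weight from a geometric grid and rescale its row by that weight. The outline is:

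1. Measure $AG$. Move words to heavier bins until no rescaled row is too long, and use the rescaled matrix as the next query.
2. In the last round, read off an approximate column span of the rescaled matrix.
3. Estimate the rescaled matrix within that span from fresh users, and undo the scaling.

Three points need care.

1. The $\ell_1$ error is proportional to the total weight, so this total must stay bounded over all rounds. We bin by the rows of the current measurement, since marginal probabilities do not control row lengths.
2. The scaling changes between rounds and there is no spectral gap. The usual analysis of power iteration therefore does not apply. Ours uses only that weights never decrease.
3. No round is left for measuring inside the recovered span. We measure a random two-sided sketch in the last round and project afterwards, as in streaming low-rank approximation [25].

> **Algorithm 1.**
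>
> **Input:** $2t$ disjoint groups of $n'$ users, one group per measurement.
>
> Set $k=\lceil C_0(r+\log d)\rceil$, $k'=\lceil2C_0k\rceil$ and $\eta=C_1\nu d$. Here $C_0$ is the constant of Lemma A.3 and $C_1$ is a large constant. Let $G_0\in\{\pm k^{-1/2}\}^{d\times k}$ and $H\in\{\pm k'^{-1/2}\}^{d\times k'}$ have independent uniform signs. Initialize $p_x=1/d$ for all $x$, and write $P=\mathrm{diag}(p)$.
>
> **Step 1 (Binned power iteration).** In rounds $j=1,\dots,t-1$:
>
> (a) Measure $AG_{j-1}$ twice, obtaining $Y$ and $Y'$.
>
> (b) Let $Q=Y^\top P^{-1}Y+\eta^2I$. While some word has $\|Q^{-1/2}Y_x\|>\sqrt k\,p_x$, double $p_x$ and recompute $Q$.
>
> (c) Set $G_j=P^{-1}Y'Q^{-1/2}/(2\sqrt k)$. Shrink any row of norm above 1 to norm 1.
>
> **Step 2 (Span and sketch).** In round $t$, measure $AG_{t-1}$, obtaining $Y$. Let the columns of $O$ be an orthonormal basis for the column span of $P^{-1/2}Y$. In the same round, measure $G^\top AG$ for $G=(dP)^{-1/2}H$, and let $W$ be $d$ times the result.
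>
> **Step 3 (Recover an estimate accurate in $\ell_1$).** Let $L=O(H^\top O)^+$, and let $X$ be the rank-$r$ truncated SVD of $LWL^\top$. Output the upper right block of $P^{1/2}XP^{1/2}$.

## References

[1] J. Acharya, C. Canonne, C. Freitag, Z. Sun, H. Tyagi. Inference under information constraints III: Local privacy constraints. *IEEE JSAIT*, 2021.

[2] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022.

[3] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

[4] J. Acharya, P. Kairouz, Y. Liu, Z. Sun. Estimating sparse discrete distributions under privacy and communication constraints. *ALT*, 2021.

[5] J. Acharya, Z. Sun, H. Zhang. Hadamard response. *AISTATS*, 2019.

[6] M. Afzali, H. Ashtiani, S. Sabato. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033.

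[7] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

[8] C. Butucea, A. Rohde, L. Steinberger. Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Ann. Statist.*, 2023.

[9] J. Cohen, U. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.*, 1993.

[10] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[11] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[12] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[13] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

[14] M. Hardt, E. Price. The noisy power method. *NeurIPS*, 2014.

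[15] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

[16] Q. Huang, S. Kakade, W. Kong, G. Valiant. Recovering structured probability matrices. arXiv:1602.06586.

[17] Y. Issartel. Functional estimation under local differential privacy. arXiv:2611.25063.

[18] A. Jain, A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.

[19] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

[20] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[21] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[22] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*, 2024.

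[23] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

[24] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[25] J. Tropp, A. Yurtsever, M. Udell, V. Cevher. Streaming low-rank matrix approximation with an application to scientific simulation. *SIAM J. Sci. Comput.*, 2019.

[26] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[27] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## 3 Proof of Theorem 1.1

We run Algorithm 1 for $t'=\min(t,\lceil\log(M/R)\rceil)$ rounds. Since $t'(M/R)^{1/t'}\le C\phi_t(M/R)$, we may assume $t=t'$ and prove the theorem with $t(M/R)^{1/t}$ in place of $\phi_t(M/R)$. Set
$$\theta=\sqrt{k/d},\qquad\lambda=4\sqrt k\,\eta,\qquad\gamma=2\max(1,1/\theta)^{1/t}.$$
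We have $k\le Cd$, and $t\theta\le C$ because $t\le\lceil\log(d/r)\rceil$. Fix an absolute constant $c_1\le1/100$ with $c_1t\theta\le1/100$.

Let $\mathcal S$ be the column span of $A$. Let $P_j$ be the weight matrix after round $j$, and let $\|a\|_{(j)}=\|P_j^{-1/2}a\|$. Note that $I/d=P_0\preceq P_1\preceq\cdots$.

**Lemma 3.1.** *If $C_1$ is large enough, the following hold together with probability at least $0.9$.*

*(i) Every $d\times k$ noise matrix $N$ has $\|N\|\le\eta/\sqrt d$ and $\max_x\|N_x\|\le\eta\sqrt k/(4d)$. The noise in $W$ has norm at most $\lambda$.*

*(ii) In each round $j<t$, the noise $N'$ in $Y'$ satisfies $\|N'^\top P_j^{-1}a\|\le c_1\eta\theta\|a\|_{(j)}$ for all $a\in\mathcal S$.*

*(iii) $\|G_0^\top a\|\ge\|a\|/2$ on $\mathcal S$. Also $\|z\|/2\le\|H^\top z\|\le2\|z\|$ on the sum of $P_{t-1}^{-1/2}\mathcal S$ and the span of $O$.*

*Proof.* Apply Lemma A.2 conditionally on the past, with $s=C\log d$, and take a union bound over $O(td)$ events. This gives $\|N\|\le C\nu\sqrt d$ and $\|N_x\|\le C\nu\sqrt k$, and bounds the noise in $W$ by $Cd\nu\sqrt{k'}$. These imply (i).

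The matrix $P_j$ is computed without $Y'$. So we may apply Lemma A.2 to $N'$ on the subspace $P_j^{-1}\mathcal S$, which gives
$$\|N'^\top P_j^{-1}a\|\le C\nu\sqrt k\,\|P_j^{-1}a\|\le C\nu\sqrt{kd}\,\|a\|_{(j)}.$$
This is (ii), since $\eta\theta=C_1\nu\sqrt{kd}$.

Part (iii) follows from Lemma A.3. The second subspace has dimension at most $2k$ and is independent of $H$. ∎

The rest of the argument is deterministic on this event.

### 3.1 Binning

**Proposition 3.2 (The total weight stays bounded).** *At all times $\sum_xp_x\le4$, and no row is shrunk in Step 1(c).*

*Proof.* Let $q$ be the vector that Lemma A.4 associates with $\mathcal S$. We show that $p\le2q$ entrywise at all times. This holds initially.

Suppose it holds at some moment of round $j$, and write $Y=F+N$ with $F=AG_{j-1}$. By Lemma 3.1(i), $\|P^{-1/2}N\|\le\eta$. For any $b\in\mathbb R^k$ we have $Fb\in\mathcal S$, so
$$|(Fb)_x|\le\sqrt r\,q_x\|Fb\|_q\le\sqrt{2r}\,q_x\big(\|Yb\|_p+\eta\|b\|\big)\le2\sqrt r\,q_x\|Q^{1/2}b\|.$$
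Since $k\ge16r$, this gives $\|Q^{-1/2}F_x\|\le\sqrt k\,q_x/2$. Also $\|Q^{-1/2}N_x\|\le\|N_x\|/\eta\le\sqrt k\,q_x/4$. Hence a weight is doubled only when $p_x<q_x$, which preserves $p\le2q$. It follows that $\sum_xp_x\le4$.

When the loop ends,
$$\|Q^{-1/2}Y'_x\|\le\sqrt k\,p_x+\|N'_x-N_x\|/\eta\le\tfrac32\sqrt k\,p_x.$$
So every row of $G_j$ has norm at most $3/4$. ∎

### 3.2 Amplification under changing weights

For a vector $h$ with $Ah\ne0$, define its *strength* and *visibility* after round $j$ by
$$s_j(h)=\frac{\|Ah\|_{(j)}}{\lambda\|P_j^{1/2}h\|},\qquad u_j(h)=\frac{2\sqrt k\,\|G_j^\top Ah\|}{\|Ah\|_{(j)}}.$$
We argue backwards in time. A strong vector that is barely visible now gives a vector that was almost as strong, and much less visible, one round earlier.

**Lemma 3.3.** *Let $1\le j<t$ and $Ah\ne0$, and suppose $v:=u_j(h)+c_1\theta\le1/4$. Then there is $h^-$ with $Ah^-\neq0$ such that*
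$$s_{j-1}(h^-)\ge(1-4v)\,s_j(h),\qquad u_{j-1}(h^-)\le2v/s_j(h).$$

*Proof.* Scale $h$ so that $a=Ah$ has $\|a\|_{(j)}=1$. Let $F=AG_{j-1}$, and let $Q$ be the final matrix of Step 1(b). We have
$$2\sqrt k\,G_j^\top a=Q^{-1/2}(F+N')^\top P_j^{-1}a.$$
Lemma 3.1(ii) and $Q\succeq\eta^2I$ therefore give $\|Q^{-1/2}F^\top P_j^{-1}a\|\le v$.

Let $Q_0=F^\top P_j^{-1}F+\eta^2I$. Lemma 3.1(i) gives $Q\preceq3Q_0$. Put $b=Q_0^{-1}F^\top P_j^{-1}a$. Then
$$\|Fb\|_{(j)}^2+\eta^2\|b\|^2=b^\top Q_0b\le3v^2.$$

Define $h^-=P_j^{-1}(a-Fb)$. Then $G_{j-1}^\top Ah^-=F^\top h^-=\eta^2b$, so
$$2\sqrt k\,\|G_{j-1}^\top Ah^-\|\le\lambda v.\tag{1}$$
Because $P_{j-1}\preceq P_j$,
$$\|P_{j-1}^{1/2}h^-\|\le\|a-Fb\|_{(j)}\le1+2v.\tag{2}$$
For the same reason, and because $A$ is symmetric,
$$1-2v\le a^\top P_j^{-1}(a-Fb)=h^\top Ah^-\le\|P_j^{1/2}h\|\,\|Ah^-\|_{(j-1)}=\frac{\|Ah^-\|_{(j-1)}}{\lambda s_j(h)}.\tag{3}$$
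The strength bound follows from (2) and (3). The visibility bound follows from (1) and (3). ∎

**Proposition 3.4 (Strong directions are visible).** *For every $h$,*
$$\|Ah\|_{(t-1)}\le4\gamma\lambda\,\|P_{t-1}^{1/2}h\|+200\gamma\sqrt k\,\|G_{t-1}^\top Ah\|.$$

*Proof.* Suppose $h=h_{t-1}$ violates this. Then $s_{t-1}(h)\ge4\gamma$ and $u_{t-1}(h)\le1/(100\gamma)$. We claim that repeated use of Lemma 3.3 produces $h_{t-2},\dots,h_0$ with
$$s_j(h_j)\ge2\gamma,\qquad u_j(h_j)\le\gamma^{j-t}/100+c_1\theta.$$

Assume the claim for all indices from $j\ge1$ to $t-1$. The numbers $v_i=u_i(h_i)+c_1\theta$ then satisfy
$$\sum_{i\ge j}v_i\le1/100+2c_1t\theta\le0.03.$$
So the lemma applies at index $j$, and
$$s_{j-1}(h_{j-1})\ge4\gamma\prod_{i\ge j}(1-4v_i)\ge2\gamma,\qquad u_{j-1}(h_{j-1})\le\frac{v_j}{\gamma}\le\frac{\gamma^{j-1-t}}{100}+c_1\theta.$$
This proves the claim.

Since $\gamma^{-t}\le\theta$, we obtain $u_0(h_0)<\theta$. But $\|a\|_{(0)}=\sqrt d\,\|a\|$, so Lemma 3.1(iii) gives $u_0(h_0)\ge\theta$, a contradiction. ∎

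### 3.3 Low rank projection

Write $P=P_{t-1}$, $\widetilde A=P^{-1/2}AP^{-1/2}$ and $\Pi=OO^\top$.

**Proposition 3.5 (The span captures the matrix).** $\|\widetilde A-\Pi\widetilde A\Pi\|\le108\gamma\lambda$.

*Proof.* Let $z$ be a unit vector with $\Pi z=0$, and put $h=P^{-1/2}z$. The last measurement $Y=AG_{t-1}+N$ satisfies $Y^\top h=0$. Hence $\|G_{t-1}^\top Ah\|=\|N^\top h\|\le\eta$. Proposition 3.4 now gives
$$\|\widetilde Az\|\le4\gamma\lambda+200\gamma\sqrt k\,\eta=54\gamma\lambda.$$
Finally, $\widetilde A-\Pi\widetilde A\Pi=\widetilde A(I-\Pi)+(I-\Pi)\widetilde A\Pi$. ∎

**Proposition 3.6 (The sketch recovers the projection).** $\|LWL^\top-\Pi\widetilde A\Pi\|\le C\gamma\lambda$.

*Proof.* We have $W=H^\top\widetilde AH+E$ with $\|E\|\le\lambda$. Lemma 3.1(iii) gives $\|L\|\le2$ and $LH^\top\Pi=\Pi$. Therefore
$$LWL^\top-\Pi\widetilde A\Pi=LH^\top(\widetilde A-\Pi\widetilde A\Pi)HL^\top+LEL^\top.$$
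The symmetric matrix $\widetilde A-\Pi\widetilde A\Pi$ has its range in the subspace on which $H^\top$ has norm at most 2. So the right side has norm at most $16\cdot108\gamma\lambda+4\lambda$. ∎

### 3.4 Completing the Proof of Theorem 1.1

Since $\widetilde A$ has rank at most $r$, we have $\|X-\widetilde A\|\le2\|LWL^\top-\widetilde A\|\le C\gamma\lambda$. By Cauchy–Schwarz and Proposition 3.2,
$$\|P^{1/2}XP^{1/2}-A\|_{\ell_1}\le\Big(\sum_xp_x\Big)\|X-\widetilde A\|_F\le C\sqrt r\,\gamma\lambda\le\frac{C\gamma d\sqrt{rk}}{\varepsilon\sqrt{n'}}.$$
If a probability matrix is wanted as output, removing negative entries and renormalizing at most doubles the error.

We have $\gamma^2\le C(d/k)^{1/t}$. So the error is at most $\alpha$ once
$$n=2tn'\ge C\,t\,\frac{rkd^2}{\alpha^2\varepsilon^2}\Big(\frac dk\Big)^{1/t}=C\Big(\frac{rd}{\alpha\varepsilon}\Big)^2\,t\Big(\frac dr\Big)^{1/t}\Big(\frac kr\Big)^{1-1/t}.$$
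This is the claimed bound.

Privacy holds unconditionally, since each user sends one $\varepsilon$-private bit. For the running time, note that $\|Q^{-1/2}Y_x\|^2\le p_x$ always holds. Hence only weights below $1/k$ are doubled, and there are $O(d\log d)$ doublings in all. ∎

## Appendix A. Auxiliary Lemmas

The first lemma is the vector randomizer of [12], reduced to one bit with public randomness as in [7].

**Lemma A.1 (Private measurement).** *Suppose $n'$ users hold i.i.d. vectors $\xi$ with $\|\xi\|\le1$. From one $\varepsilon$-private bit per user, the server can compute $\mathbb E\xi+N$, where $N$ is $C/(\varepsilon\sqrt{n'})$-subgaussian.*

*Proof.* Give each user an independent public standard Gaussian vector $g$. She sends $b\in\{\pm1\}$ with mean $(\varepsilon/3)\|\xi\|\,\mathrm{sign}\langle g,\xi\rangle$. This is private because $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$.

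We have $\mathbb E[bg\mid\xi]=(\varepsilon/3)\sqrt{2/\pi}\,\xi$. Since $|\langle h,bg\rangle|=|\langle h,g\rangle|$ for every $h$, the vector $bg-\mathbb E[bg]$ is $C$-subgaussian. The server averages the vectors $bg$ and rescales. ∎

**Lemma A.2.** *Let $N$ be a $\nu$-subgaussian matrix, and fix subspaces $\mathcal X,\mathcal Y$ of dimensions $a,b$. With probability at least $1-e^{-s}$, we have $x^\top Ny\le C\nu\sqrt{a+b+s}$ for all unit $x\in\mathcal X$ and $y\in\mathcal Y$.*

*Proof.* The supremum is at most twice the maximum over $1/4$-nets of the two spheres. Take a union bound over the at most $9^{a+b}$ pairs of net points. ∎

**Lemma A.3 ([26, Theorem 4.6.1]).** *Suppose a matrix has $m$ independent, centered, isotropic, $C$-subgaussian rows in $\mathbb R^a$. With probability at least $1-2e^{-s^2}$, all its singular values lie within $C'(\sqrt a+s)$ of $\sqrt m$.*

*In particular, there is $C_0\ge16$ with the following property. If $k\ge C_0a$ and $H\in\{\pm k^{-1/2}\}^{d\times k}$ is uniform, then with probability at least $0.99$ we have $\|z\|/2\le\|H^\top z\|\le2\|z\|$ on a given subspace of dimension $a$.*

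The last lemma is a version of $\ell_1$ Lewis weights [10, 21] with a floor.

**Lemma A.4.** *Let $\mathcal S\subseteq\mathbb R^d$ have dimension at most $r$. There is $q$ with $q_x\ge1/d$ and $\sum_xq_x\le2$ such that $|a_x|\le\sqrt r\,q_x\|a\|_q$ for all $a\in\mathcal S$ and all $x$.*

*Proof.* Let the columns of $U$ be an orthonormal basis of $\mathcal S$, and let $\Lambda(q)=U^\top\mathrm{diag}(q)^{-1}U$. Minimize $\log\det\Lambda(q)+r\sum_xq_x$ subject to $q_x\ge1/d$. The objective tends to infinity with $\max_xq_x$, so a minimizer exists.

Put $\tau_x=U_x^\top\Lambda(q)^{-1}U_x/q_x$, so that $\sum_x\tau_x\le r$. The partial derivative in $q_x$ is $r-\tau_x/q_x$. Hence $\tau_x\le rq_x$, with equality whenever $q_x>1/d$. This gives $\sum_xq_x\le2$. By Cauchy–Schwarz, $a_x^2\le q_x\tau_x\|a\|_q^2\le rq_x^2\|a\|_q^2$. ∎

## Appendix B. Sample Complexity Lower Bound for $t$ Rounds

We prove Theorem 1.2. Notation in this appendix is independent of Sections 2 and 3.

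We hide two random factors $U,V$ in the distribution and track an $r\times r$ matrix that records what the transcript has revealed. A query is informative about $U$ only to the extent that it is aligned with $V$, and conversely. We show that alignment cannot exceed the information already gathered. Each round can therefore only multiply the information by a factor governed by the privacy budget it spends.

### B.1 The hard distributions

Let $m=\lfloor M/2\rfloor$, $r=R-1$, $\rho=C_2\alpha$ and $\beta=\rho/\sqrt r$, where $C_2$ is a large constant fixed in Lemma B.1. By taking $c$ small in Theorem 1.2, we may assume that $m/r$ exceeds any given constant and that $\rho\sqrt{\min(r,\log m)}$ is below any given constant.

For $U,V\in\mathbb R^{m\times r}$, $a,b\in[m]$ and $\sigma,\sigma'\in\{\pm1\}$, define
$$\mathbb B_{U,V}\big((a,\sigma),(b,\sigma')\big)=\frac{1+\sigma\sigma'\beta\,(UV^\top)_{ab}}{4m^2}.$$
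The entries sum to 1 and the rank is at most $R$. If $M$ is odd, add a zero row and column.

Draw the rows of $U$ and $V$ independently from $\mathcal N(0,I_r)$ conditioned on having norm at most $2\sqrt r$. This prior has the following property.

**(P)** For each unit $w\in\mathbb R^r$, the vector $Uw$ is 1-subgaussian conditionally on $V$ and $U(I-ww^\top)$.

Indeed, its coordinates are then independent standard Gaussians conditioned on symmetric intervals.

Each row has covariance $s^2I$, where $1\ge s^2\ge\Pr(\chi^2_{r+2}\le4r)\ge1/4$. Let $\mathcal G$ be the set of pairs $(U,V)$ such that:

- all singular values of $U$ and $V$ lie in $[\sqrt m/4,\,2\sqrt m]$;
- $\beta\max_{a,b}|(UV^\top)_{ab}|\le1$;
- $\sum_{a,b}(UV^\top)_{ab}^4\le Cm^2r^2$.

Each entry of $UV^\top$ is $2\sqrt r$-subgaussian and has absolute value at most $4r$. Lemma A.3, a union bound and Markov's inequality therefore give $\Pr(\mathcal G)\ge0.97$. On $\mathcal G$, the matrix $\mathbb B_{U,V}$ is a probability matrix. We write $\mathbb E_{\mathcal G}$ for expectation over the prior and the transcript, with the integrand set to zero outside $\mathcal G$.

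Fix a protocol that learns to error $\alpha$. By averaging, fix the public randomness and the server's coins so that, with probability at least $0.64$, $(U,V)\in\mathcal G$ and the protocol succeeds.

**Lemma B.1 (Learning reveals a subspace).** *There is a rank-$r$ orthogonal projection $\Pi$, determined by the transcript, with the following property. If $(U,V)\in\mathcal G$ and the protocol succeeds, then $U^\top\Pi U$ has at least $k:=\lceil r/2\rceil$ eigenvalues that are at least $m/32$.*

*Proof.* Choose $(U',V')\in\mathcal G$ with $\|\mathbb B_{U',V'}-\widehat{\mathbb B}\|_{\ell_1}\le\alpha$, or any pair in $\mathcal G$ if there is none. Let $\Pi$ project onto the column span of $U'$.

On success, $\Delta=UV^\top-U'V'^\top$ has $\|\Delta\|_{\ell_1}\le2m^2\sqrt r/C_2$. By Hölder's inequality,
$$\|\Delta\|_F^2\le\|\Delta\|_{\ell_1}^{2/3}\Big(\sum_{a,b}\Delta_{ab}^4\Big)^{1/3}\le C\,C_2^{-2/3}m^2r.$$
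Since $(I-\Pi)UV^\top=(I-\Pi)\Delta$, for large $C_2$ we get
$$\|(I-\Pi)U\|_F^2\le16\|\Delta\|_F^2/m\le mr/64.$$
So $U^\top(I-\Pi)U$ has at least $k$ eigenvalues that are at most $m/32$. The claim follows from $U^\top U\succeq(m/16)I$. ∎

### B.2 The structure of a private transcript

List the messages by round, and within each round by user. Given the users' pairs $\omega_1,\dots,\omega_n$, the probability of a prefix of the transcript factors as a constant times $\prod_if_i(\omega_i)$. We normalize each $f_i$ to have average 1 over the $4m^2$ outcomes. For prefixes of positive probability, privacy gives $e^{-\varepsilon}\le f_i\le e^\varepsilon$. Define
$$L_i(a,b)=\frac1{4m^2}\sum_{\sigma,\sigma'}\sigma\sigma'f_i\big((a,\sigma),(b,\sigma')\big),\qquad\text{so that}\qquad\|L_i\|_F\le\frac{2\varepsilon}m.$$

Let $\mathbb P_0$ be the law of the transcript when all pairs are uniform. The likelihood ratio of a prefix under $\mathbb B_{U,V}$ with respect to $\mathbb P_0$ is
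$$\prod_i\big(1+\beta\langle L_i,UV^\top\rangle\big).$$
Whenever $\|U\|_F\le2\sqrt{mr}$ and $\|V\|\le2\sqrt m$, every matrix $D$ satisfies
$$|\beta\langle D,UV^\top\rangle|\le4\rho m\|D\|_F.\tag{4}$$
In particular, each factor of the likelihood ratio lies in $[1-8\rho,1+8\rho]$.

Message $l$ changes only its sender's matrix, from $L_l^-$ to $L_l^+=L_l^-+D_l$. Under $\mathbb P_0$, the function $f_i$ is the posterior density of $\omega_i$, so $D_l$ has conditional mean zero. Define
$$E_l=D_l^\top D_l+m^2\|D_l\|_F^2\,(L_l^-)^\top L_l^-,\qquad E_l'=D_lD_l^\top+m^2\|D_l\|_F^2\,L_l^-(L_l^-)^\top.$$
These two matrices have the same trace, which is at most $5\|D_l\|_F^2$.

Let $\mathcal F_j$ denote the transcript of the first $j$ rounds. For $l$ in round $j$, the matrices $E_l,E_l'$ depend only on $\mathcal F_{j-1}$ and on message $l$. The law of that message does not depend on the other messages of the round. Put
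$$\Gamma_j=\sum_{l\text{ in round }j}\mathbb E_0[E_l\mid\mathcal F_{j-1}],\qquad\Gamma_j'=\sum_{l\text{ in round }j}\mathbb E_0[E'_l\mid\mathcal F_{j-1}].$$

**Lemma B.2 (Total budget).** *For every $(U,V)\in\mathcal G$, we have $\mathbb E\sum_j\operatorname{tr}\Gamma_j\le40n\varepsilon^2/m^2$.*

*Proof.* Fix a user $i$. Consider the hybrid law in which her pair is uniform and all other pairs follow $\mathbb B_{U,V}$. By the factorization, her messages have the same conditional laws as under $\mathbb P_0$. So $L_i$ is a martingale started at zero, and her expected contribution to the sum is at most $5(2\varepsilon/m)^2$. The true law of the transcript has density $1+\beta\langle L_i,UV^\top\rangle\le2$ with respect to the hybrid law. Summing over $i$ gives the claim. ∎

Let $K=4000n\varepsilon^2/m^2$. Halt the protocol before any round that would make $\sum_j\operatorname{tr}\Gamma_j$ exceed $K$. This lowers the success probability by at most $0.01$. From now on $\sum_j\operatorname{tr}\Gamma_j\le K$ surely.

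We may also assume $\beta^2K\le m$. Otherwise $n\ge c\,rm^3/(\alpha\varepsilon)^2$, which already gives the theorem because $\phi_t(y)\le y$.

With $\ell=\log(3m/r)$, define the information matrices
$$S_j=\beta^2\sum_{l\text{ in rounds }1,\dots,j}\big(V^\top E_lV+U^\top E_l'U\big),\qquad T_j=r\ell I+S_j.$$
On $\mathcal G$, the conditional law of each message has density at most 2 with respect to its law under $\mathbb P_0$. Hence
$$\mathbb E[S_j-S_{j-1}\mid\mathcal F_{j-1},U,V]\preceq2\beta^2\big(V^\top\Gamma_jV+U^\top\Gamma_j'U\big).\tag{5}$$
In particular, $\mathbb E_{\mathcal G}\operatorname{tr}S_t\le16\beta^2Km\le16m^2$.

### B.3 Alignment is bounded by information

**Lemma B.3 (One direction).** *Let $J\in\{0,\dots,t\}$ be a stopping time. Let $g\in\mathbb R^m$ be determined by $\mathcal F_J$, with $\|g\|\le1$. For every fixed unit vector $w\in\mathbb R^r$,*
$$\mathbb E_{\mathcal G}\exp\Big(\tfrac1{16}(g^\top Uw)^2-6\,w^\top S_Jw\Big)\le2.$$

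*Proof.* Discard the messages after round $J$. Condition on $V$ and $U_\perp=U(I-ww^\top)$. We may assume both have norm at most $2\sqrt m$, since otherwise $\mathcal G$ fails. Let $u=Uw$, and let $\mathcal U$ be the ball of radius $2\sqrt m$ in $\mathbb R^m$. On $\mathcal G$ we have $u\in\mathcal U$.

For message $l$ and $z\in\mathcal U$, set
$$\psi_l^\pm(z)=1+\beta\langle L_l^\pm,(U_\perp+zw^\top)V^\top\rangle.$$
These functions are affine with gradients $\beta L_l^\pm Vw$. By (4), they take values in $[1-8\rho,1+8\rho]$. For each $z$, the ratio $\psi_l^+(z)/\psi_l^-(z)$ is a probability density for message $l$ with respect to its conditional law under $\mathbb P_0$. The true density is the one at $z=u$.

*A reference predictor.* Run projected gradient ascent from $z_0=0$:
$$b_l=\nabla\log(\psi_l^+/\psi_l^-)(z_{l-1}),\qquad z_l=\mathrm{Proj}_{\mathcal U}(z_{l-1}+4b_l).$$
With all functions evaluated at $z_{l-1}$,
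$$b_l=\frac{\beta D_lVw}{\psi_l^+}-\frac{(\psi_l^+-\psi_l^-)\,\beta L_l^-Vw}{\psi_l^+\psi_l^-}.$$
By (4), $|\psi_l^+-\psi_l^-|\le m\|D_l\|_F$. Hence $\|b_l\|^2\le3\beta^2w^\top V^\top E_lVw$, and so
$$\sum_l\|b_l\|^2\le3\,w^\top S_Jw.\tag{6}$$

Let $x_l=\langle u-z_{l-1},b_l\rangle$. Let $z$ be the last iterate, and put $\Psi=\langle u,z\rangle-\|z\|^2/2$. Summing the inequalities $\|u-z_l\|^2\le\|u-z_{l-1}\|^2-8x_l+16\|b_l\|^2$ gives
$$2\sum_lx_l\le\Psi/2+4\sum_l\|b_l\|^2.\tag{7}$$

*Comparison with the true law.* Let $\mathbb Q$ be the transcript law in which message $l$ has density $\psi_l^+(z_{l-1})/\psi_l^-(z_{l-1})$. This law does not depend on $u$. Since $\psi_l^\pm$ are affine,
$$x_l=\frac{\psi_l^+(u)}{\psi_l^+(z_{l-1})}-\frac{\psi_l^-(u)}{\psi_l^-(z_{l-1})}.$$
The true law of message $l$ therefore has density $1+\kappa_lx_l$ with respect to $\mathbb Q$, where $\kappa_l=\psi_l^-(z_{l-1})/\psi_l^-(u)$. Given $u$, the number $\kappa_l$ is determined before the message is sent. Thus $x_l$ has conditional mean zero under $\mathbb Q$. Let $\Lambda=\sum_l\log(1+\kappa_lx_l)$ be the log-likelihood ratio.

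The function $(1+\kappa x)^2e^{-2x}$ has second derivative $-2$ in $x$ at $(\kappa,x)=(1,0)$. Near that point it is therefore at most its tangent $1+2(\kappa-1)x$. We have $|\kappa_l-1|,|x_l|\le C\rho$. So, conditionally on $u$ and the past,
$$\mathbb E\big[(1+\kappa_lx_l)e^{-2x_l}\big]=\mathbb E_{\mathbb Q}\big[(1+\kappa_lx_l)^2e^{-2x_l}\big]\le1.$$
It follows that
$$\mathbb E_{\mathcal G}\exp\Big(\Lambda-2\sum_lx_l\Big)\le1.\tag{8}$$

Next change measure to $\mathbb Q$, under which $(g,z)$ is independent of $u$. By (P), $\mathbb E_ue^{\Psi}\le1$ and $\mathbb E_ue^{\langle g,u\rangle^2/4}\le\sqrt2$. Cauchy–Schwarz gives
$$\mathbb E_{\mathcal G}\exp\Big(-\Lambda+\frac\Psi2+\frac{\langle g,u\rangle^2}8\Big)\le\mathbb E_{\mathbb Q}\,\mathbb E_u\exp\Big(\frac\Psi2+\frac{\langle g,u\rangle^2}8\Big)\le2^{1/4}.\tag{9}$$

By (6) and (7), the average of the exponents in (8) and (9) is at least $\langle g,u\rangle^2/16-6w^\top S_Jw$. One more application of Cauchy–Schwarz finishes the proof. ∎

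**Proposition B.4 (All directions and rounds).** *Let $\Theta_0,\dots,\Theta_t$ be positive semidefinite $m\times m$ matrices. Suppose that $\Theta_j$ is determined by $\mathcal F_j$ and that $\sum_j\operatorname{tr}\Theta_j\le1$. Then*
$$\mathbb E_{\mathcal G}\sum_j\operatorname{tr}\big(T_j^{-1}U^\top\Theta_jU\big)\le C.$$
*By symmetry, the same holds with $V$ in place of $U$.*

*Proof.* First take $J$ and $g$ as in Lemma B.3, and let $y=U^\top g$. Let $Z$ be the average of $\exp(\langle y,w\rangle^2/16-6w^\top S_Jw)$ over the unit sphere. Then $\mathbb E_{\mathcal G}Z\le2$.

Fix a unit vector $w_0$, and consider the cap of radius $\delta=r/m$ around it. Its measure is at least $(\delta/3)^r=e^{-r\ell}$. The average of $ww^\top$ over the cap has the form $a\,w_0w_0^\top+b\,(I-w_0w_0^\top)$ with $1/2\le a\le1$ and $0\le b\le2\delta^2/r$. Jensen's inequality on the cap gives
$$\tfrac1{32}\langle y,w_0\rangle^2\le6\,w_0^\top S_Jw_0+\frac{12r\operatorname{tr}S_J}{m^2}+r\ell+\log Z.$$
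This holds for every $w_0$. Divide by $w_0^\top T_Jw_0\ge r\ell$ and maximize over $w_0$ to get
$$y^\top T_J^{-1}y\le C\big(1+\operatorname{tr}S_t/m^2+Z\big).$$
Hence $\mathbb E_{\mathcal G}\,g^\top UT_J^{-1}U^\top g\le C$.

Now lay out the eigenvalues of $\Theta_0$, then those of $\Theta_1$, and so on, as lengths of consecutive subintervals of $[0,1]$. For $\xi\in[0,1]$, let $J$ and $g$ be the index and the unit eigenvector of the interval containing $\xi$. If there is no such interval, let $J=t$ and $g=0$. For each $\xi$, this pair satisfies the hypotheses of Lemma B.3. Integrating the last bound over $\xi$ proves the proposition. ∎

### B.4 Completing the Proof of Theorem 1.2

For a positive definite matrix $T$, let $\mu(T)$ be the geometric mean of its $k=\lceil r/2\rceil$ largest eigenvalues. Define
$$\Delta_1=\frac{\operatorname{tr}S_1}{rk},\qquad\Delta_j=\frac1k\operatorname{tr}\big(T_{j-1}^{-1}(S_j-S_{j-1})\big)\quad(j\ge2),\qquad\Delta=\sum_{j=1}^t\Delta_j.$$

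*Growth per round.* The product of the $k$ largest singular values of a matrix is submultiplicative. Apply this to
$$T_j=T_{j-1}^{1/2}\big(I+T_{j-1}^{-1/2}(S_j-S_{j-1})T_{j-1}^{-1/2}\big)T_{j-1}^{1/2},$$
and bound the middle factor by the AM–GM inequality. This gives $\mu(T_j)\le(1+\Delta_j)\mu(T_{j-1})$ for $j\ge2$. Also $\mu(T_1)\le r(\ell+\Delta_1)$. Therefore
$$\mu(T_t)\le r(\ell+\Delta_1)\prod_{j\ge2}(1+\Delta_j).\tag{10}$$

*Total growth.* The matrices $\Gamma_1,\Gamma_1'$ are deterministic, and $\mathbb EUU^\top=\mathbb EVV^\top\preceq rI$. So (5) gives $\mathbb E_{\mathcal G}\Delta_1\le4\beta^2K/k$. For the later rounds, combine (5) with Proposition B.4, taking $\Theta_{j-1}=\Gamma_j/K$ and then $\Theta_{j-1}=\Gamma_j'/K$. Together these give
$$\mathbb E_{\mathcal G}\Delta\le C\beta^2K/r.$$

*What success requires.* Apply Proposition B.4 with $\Theta_t=\Pi/r$ and all other $\Theta_j$ zero. This gives $\mathbb E_{\mathcal G}\operatorname{tr}(T_t^{-1}U^\top\Pi U)\le Cr$. By Markov's inequality, there is an outcome in $\mathcal G$ on which the protocol succeeds and
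$$\Delta\le C\beta^2K/r,\qquad\operatorname{tr}(T_t^{-1}U^\top\Pi U)\le Cr.$$
On this outcome, Lemma B.1 shows that the $k$ smallest eigenvalues of $T_t^{-1}$ sum to at most $Cr/m$. By AM–GM, $\mu(T_t)\ge c_3m$ for an absolute constant $c_3>0$. Combining with (10),
$$c_3m/r\le(\ell+\Delta_1)\prod_{j\ge2}(1+\Delta_j).\tag{11}$$

The right side of (11) is at most $\ell e^\Delta$. Since $m/r$ is large, this forces $\Delta\ge\ell/2$. By AM–GM, the right side is also at most
$$\Big(1+\frac{\ell+\Delta}t\Big)^t\le\Big(1+\frac{3\Delta}t\Big)^t.$$
Hence $3\Delta\ge\phi_t(c_3m/r)$.

The function $\phi_t$ is increasing and concave with $\phi_t(1)=0$. So $\phi_t(c_3m/r)\ge c\,\phi_t(M/R)$, uniformly in $t$. We conclude that
$$c\,\phi_t(M/R)\le\Delta\le\frac{C\beta^2K}r\le\frac{C\alpha^2\varepsilon^2n}{R^2M^2},$$
which is Theorem 1.2. ∎
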